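# The price of calibration in edge tests for the high-dimensional sparse precision matrix

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62H15, 62H22, 62J07.

*Key words and phrases.* precision matrix, sparsity, de-sparsified estimator, similar tests, coverage error, detection boundary.

We ask how closely a test for one element of a sparse precision matrix can keep its nominal level when $p>n$, and how much power this costs. Consider Gaussian data with at most $d$ neighbours per node and $d\log p=n^{o(1)}$. Suppose the null rejection probability must stay within $\varepsilon\ge0$ of the nominal level. Away from its jump points, the integer
$$K^*=\min\left\{d\left\lfloor\frac{\log p}{\log n}\right\rfloor,\ \left\lfloor\frac{2\log(1/\varepsilon)}{\log n}\right\rfloor\right\}$$
determines the answer. If $K^*$ is fixed, the attainable local power functions are exactly the Gaussian shift power functions whose first $K^*$ derivatives vanish at zero. If $K^*\to\infty$, the best power jumps from the nominal level to one at the partial correlation $\sqrt{2K^*/n}$.

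## 1. Introduction

Functional connectivity between brain regions is often described by partial correlations of fMRI signals (Smith et al. 2011). Deciding whether two regions are connected then amounts to testing one element of a precision matrix $\Theta$. For a Gaussian sample of size $n$ exceeding the number of regions $p$, the classical partial correlation test has exactly its nominal level. For $p>n$ this test is unavailable, and one relies on sparsity.

The usual tool is the de-sparsified estimator $\hat T=2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta$, built from the sample covariance $\hat\Sigma$ and a penalized estimator $\hat\Theta$ (Janková and van de Geer 2015). Avanesov, Polzehl, and Tabelow 2016 proposed adaptive penalties to bring its law closer to normal. Their bound on the non-normality has order $d\log p/\sqrt n$ when the matrix norms involved are bounded. They judge intervals by the absolute deviation of the coverage from its nominal value, and they compare power with that of the classical test. This raises a question. Could a better penalty, or an entirely different statistic, make the deviation as small as we like, and at what cost in power?

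For tests that need only keep the level asymptotically, the optimal rate is $n^{-1/2}+d\log p/n$ (Ren et al. 2015; for regression see Cai and Guo 2017 and Bradic, Fan, and Zhu 2022). Finite-sample bounds on the level error are available for approximate co-sufficient sampling (Barber and Janson 2022; Zhu and Barber 2023). In fixed dimension, Wijsman 1958 and Linnik 1968 built tests of exact level from polynomials vanishing on the null hypothesis. Andrews 2012 showed for moment inequalities that such tests can have poor power. None of these works determines how power depends on the level error under sparsity.

Here we determine this dependence, including the constant. In the regime we study, the usual detection rate is $n^{-1/2}$ whatever $d$ and $p$ are. Nevertheless, each factor $n^{-1/2}$ in the tolerated error costs one derivative of the power function. After $d\lfloor\log p/\log n\rfloor$ derivatives have been lost, exactness costs nothing more.

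Several ingredients come from earlier work. Hiding weak edges among many variables follows Ren et al. 2015, although we need signed combinations of null laws in place of a prior. Suppressing a nuisance by vanishing derivatives resembles higher-order orthogonality (Mackey, Syrgkanis, and Zadik 2018). Our exact test combines vanishing polynomials with conditioning on a noisy copy of the data (Barber and Janson 2022; Rasines and Young 2023). The number $\sqrt{2K}$ is the effective range of Gaussian-weighted polynomials of degree $K$ (Mhaskar and Saff 1984).

Section 2 fixes the notation, Section 3 states the results and Section 4 proves them. Section 5 discusses their scope. Standard tools are collected in the appendices.

## 2. Notation

The $n\times p$ matrix $X$ has independent $\mathcal N(0,\Theta^{-1})$ rows, and its columns are $x_1,\dots,x_p$. Let $\mathcal G$ be the set of positive definite $\Theta$ with at most $d$ non-zero off-diagonal elements per row. Put
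$$\varrho=-\Theta_{12}/\sqrt{\Theta_{11}\Theta_{22}},\qquad \mathcal G_0=\{\Theta\in\mathcal G:\varrho=0\}.$$
Let $\Theta_\tau$ be the identity matrix with the elements $(1,2)$ and $(2,1)$ replaced by $-\tau/\sqrt n$. Expectation under $\Theta_\tau$ is denoted by $\mathsf E_\tau$.

We write $\varphi$ for the standard normal density and $h_k$ for the Hermite polynomials, orthonormal in $L^2(\varphi)$. The Hermite functions $\eta_k$ are orthonormal in $L^2(dx)$, and $\eta_0,\dots,\eta_K$ span $\{P\varphi:\deg P\le K\}$. For a polynomial $P$ in one variable put $\|P\|=\|P\varphi\|_{L^2(dx)}$.

Let $f_\nu(x)\propto(1-x^2/\nu)_+^{(\nu-3)/2}$ be the density of $\sqrt\nu\langle a,b\rangle$ for independent uniform unit vectors $a,b\in\mathbb R^\nu$. Expanding the logarithm gives
$$\sup_x f_\nu/\varphi\le1+o(1),\qquad |f_\nu/\varphi-1|\le C(1+x^4)/\nu\quad\text{for }|x|\le\nu^{1/4}.\tag{2.1}$$

Positive constants $c,C$ may change from line to line and do not depend on $n$. Finally,
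$$L=\lceil d\log p\,\log^2n\rceil,\qquad B=L^4,\qquad D=L^7,\qquad s=\log n.$$

## 3. Main results

### 3.1. Calibrated tests

Fix $\alpha\in(0,1)$. A possibly randomized test $\psi\in[0,1]$ is called **$\varepsilon$-calibrated** if
$$\sup_{\Theta\in\mathcal G_0}|\mathsf E_\Theta\psi-\alpha|\le\varepsilon .$$
The numbers $p,d,\varepsilon$ depend on $n$. Define
$$\kappa=\frac{\log p}{\log n},\qquad \iota=\frac{2\log(1/\varepsilon)}{\log n},\qquad K^*=\min\{d\lfloor\kappa\rfloor,\lfloor\iota\rfloor\},$$
with $\iota=\infty$ for $\varepsilon=0$.

### 3.2. Growth assumption

**Assumption 1.** *We have $d\ge2$ and $d\log p=n^{o(1)}$. Both $\kappa$ and $\iota$ converge in $(1,\infty]$, and neither limit is an integer.*

This assumption is in force throughout. It implies $L=n^{o(1)}$.

### 3.3. Local power result

**Theorem 1.** *Let $K^*$ be constant. For a function $\pi$ on $\mathbb R$ the following are equivalent.*

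*(a) There are $\varepsilon$-calibrated tests with $\mathsf E_\tau\psi\to\pi(\tau)$ for every $\tau$.*

*(b) $\pi(\tau)=\int\psi^\circ(x)\varphi(x-\tau)\,dx$ for some measurable $\psi^\circ:\mathbb R\to[0,1]$, and*
$$\pi(0)=\alpha,\qquad \pi'(0)=\dots=\pi^{(K^*)}(0)=0.$$

*Under (b), the tests can be chosen so that $\mathsf E_\Theta\psi\to\pi(\tau)$ along every sequence in $\mathcal G$ with $\sqrt n\varrho\to\tau$.*

### 3.4. Detection result

**Theorem 2.** *Let $K^*\to\infty$ and fix $\delta\in(0,1)$.*

*(a) Every sequence of $\varepsilon$-calibrated tests satisfies $\mathsf E_\tau\psi\to\alpha$, uniformly over $|\tau|\le(1-\delta)\sqrt{2K^*}$.*

*(b) There are $\varepsilon$-calibrated tests with $\mathsf E_\Theta\psi\to1$, uniformly over all $\Theta\in\mathcal G$ with $|\varrho|\ge(1+\delta)\sqrt{2K^*/n}$.*

**Remark 1.** For exact tests the boundary is $\sqrt{2d\lfloor\log p/\log n\rfloor/n}$, a step function of $p$. If $d\gg\log n$, it lies far above the scale $\sqrt{\log p/n}$ at which thresholding recovers edges.

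**Remark 2.** The constructions need no eigenvalue or irrepresentability condition. The lower bounds use only null graphs joining nodes 1 and 2 to $d$ common neighbours. On each such model $\mathsf E_\Theta\psi$ is analytic in $\Theta$, so exact level on an open subset implies exact level on the whole model. One may take the matrices with diagonal close to 1 and all $2d$ edges close to $n^{-1/4}$. These satisfy the irrepresentability and minimal signal conditions of Avanesov, Polzehl, and Tabelow 2016. Thus for $\varepsilon=0$ the lower bounds persist when those conditions are imposed on the null.

### 3.5. Inference result

**Corollary 1.** *(a) Suppose tests satisfy $\mathsf E_\tau\psi\to\pi(\tau)$ for all $\tau$. Their level error over $\mathcal G_0$ is at least $n^{-1/2-o(1)}$ if $\pi'(0)\ne0$, and at least $n^{-1-o(1)}$ if $\pi''(0)\neq0$.*

*(b) Let $K^*\to\infty$ and $\tau=(1-\delta)\sqrt{2K^*}$. Suppose an interval for $\Theta_{12}$ has coverage within $\varepsilon$ of $1-\alpha$ throughout $\mathcal G$. Then under $\Theta_\tau$ its length is at least $\tau/\sqrt n$ with probability at least $1-2\alpha-o(1)$.*

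Part (a) covers one-sided and two-sided tests based on any asymptotically normal $\hat T_{12}$, whatever penalty, studentization or bootstrap correction is used.

## 4. Proofs

In Sections 4.1–4.3, $K\ge1$ is a general integer and $\delta\in(0,1)$ is fixed.

### 4.1. Weighted polynomials

**Lemma 1.** *Let $P$ be a complex polynomial of degree at most $K$.*

*(a) $\int|P|\varphi\le C\sqrt K\,\|P\|$.*

*(b) $(1+|\zeta|)\|P\|\le CK^{3/2}\|(x-\zeta)P\|$ for all $\zeta\in\mathbb C$.*

*(c) $\|P(\gamma\,\cdot)-P\|\le(e^{2K|\log\gamma|}-1)\|P\|$ for all $\gamma>0$.*

*(d) For fixed $a>1$ we have $|\eta_k(x)|\le Ce^{-cx^2}$ whenever $x^2\ge2ak$.*

*Proof.* Put $f=P\varphi$. By (A.1),
$$\|xf\|_2\le\sqrt{2K+2}\,\|f\|_2,\qquad \|f\|_\infty\le\sqrt{K+1}\,\|f\|_2.$$
Cauchy–Schwarz with weight $1+x^2$ gives (a).

An interval of length $1/(2K+2)$ carries at most half of $\|f\|_2^2$. Hence $\|f\|_2\le CK\|(x-\zeta)f\|_2$. Together with $|\zeta|\|f\|_2\le\|(x-\zeta)f\|_2+\|xf\|_2$, this gives (b).

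Since $xP'\varphi=x(f'+xf)$, (A.1) yields $\|xP'\|\le2K\|P\|$. Exponentiating the operator $x\,d/dx$ gives (c).

By (A.2), $\eta_k(x)^2\le C_t\exp(2tk-x^2\tanh t)$ for $t>0$. Choosing $t$ with $\tanh t>t/a$ gives (d). □

### 4.2. Calibration forces vanishing moments

Put
$$S=\langle x_1,x_2\rangle/\sqrt n,\qquad \gamma=|x_1||x_2|/n,\qquad R_0=S/\gamma .$$
Under $\Theta_0=I$, the variable $R_0$ has density $f_n$ and is independent of $\gamma$. The chi-square moment formula gives
$$\mathsf E_0e^{\sqrt n|\log\gamma|}\le C.\tag{4.1}$$

**Lemma 2.** *Suppose $K\le dm$ for an integer $m$ with $p\ge n^{(1+\delta)m}$, and suppose $\varepsilon\le n^{-(1+\delta)K/2}$. Then*
$$|\mathsf E_0(\psi-\alpha)Q(R_0)|\le o(1)\|Q\|,$$
*uniformly over $\varepsilon$-calibrated $\psi$ and polynomials $Q$ of degree at most $K$.*

*Proof.* We may take $\varepsilon=n^{-(1+\delta)K/2}$. Note that $dm\log n\le L$.

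*Step 1: sufficient statistics of a null model.* Fix distinct $j_1,\dots,j_d\ge3$. Let the vector $Z$ consist of
$$(|x_i|^2-n)/\sqrt n\quad\text{and}\quad\langle x_i,x_{j_l}\rangle/\sqrt n,\qquad i=1,2,\quad l\le d.$$
For $\|t\|_1\le1$ define $F(z)=\mathsf E_0(\psi-\alpha)e^{z\langle t,Z\rangle}$. This function is analytic and bounded by $C$ on $|z|\le2$. For $z\in[-1,1]$ the tilted law belongs to $\mathcal G_0$, so $|F(z)|\le C\varepsilon$.

Let $M=\lceil\log_2(1/\varepsilon)\rceil$, so that $2K\le M\le L$ for large $n$. By Cauchy's estimates, the Taylor polynomial of $F$ of degree $M$ is also bounded by $C\varepsilon$ on $[-1,1]$. Markov's inequality (Appendix A) therefore gives
$$|\mathsf E_0(\psi-\alpha)\langle t,Z\rangle^k|\le C\varepsilon L^{2k},\qquad k\le2K.$$
Polarization costs a factor $k^k/k!$. Thus every monomial $Z^\beta$ of degree at most $2K$ satisfies
$$|\mathsf E_0(\psi-\alpha)Z^\beta|\le\varepsilon L^{CK}.\tag{4.2}$$

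*Step 2: reconstructing $Q(S)$ from such statistics.* For $j\ge3$ define
$$Y_{jk}=n^{-k/2}\prod_{i=1,2}|x_i|^k\,h_k\big(\langle x_i,x_j\rangle/|x_i|\big).$$
By Appendix B,
$$\mathsf E_0[Y_{jk}\mid x_1,x_2]=S^k,\qquad \mathsf E_0[Y_{jk}^2\mid x_1,x_2]\le(9n\gamma^2)^k.\tag{4.3}$$
The explicit formula for $h_k$ shows that $n^{-k/2}Y_{j_lk}$ is a polynomial in $Z$ of degree at most $2k$. Its absolute coefficients sum to at most $(3k)^{2k}$.

Factor $Q=a\,q_1\cdots q_d$, where each $q_l$ is a product of at most $m$ factors $(x-\zeta)/(1+|\zeta|)$. The absolute coefficients of each $q_l$ sum to at most 1. For $J\subset\{1,\dots,d\}$ put $Q_J=a\prod_{l\notin J}q_l$. Lemma 1(b) gives
$$|a|\le L^{CK}\|Q\|,\qquad \|Q_J\|\le L^{Cm|J|}\|Q\|.\tag{4.4}$$

Choose $d$ disjoint blocks of size $N=\lfloor(p-2)/d\rfloor$ in $\{3,\dots,p\}$. Obtain $\hat q_l$ from $q_l$ by replacing $x^k$ with the average of $Y_{jk}$ over block $l$. Set $\hat Q=a\prod_l\hat q_l$. This is an average of polynomials to which (4.2) applies, so
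$$|\mathsf E_0(\psi-\alpha)\hat Q|\le\varepsilon n^{K/2}L^{CK}\|Q\|=o(1)\|Q\|.$$

*Step 3: the reconstruction error.* Given $x_1,x_2$, the errors $\hat q_l-q_l(S)$ are independent. By (4.3), each has conditional $L^1$ norm at most $(3\sqrt n\,e^{|\log\gamma|})^m/\sqrt N$. Lemma 1(a,c), (2.1) and (4.1) give
$$\mathsf E_0\big[|Q_J(\gamma R_0)|\,e^{dm|\log\gamma|}\big]\le C\sqrt K\|Q_J\|.$$
Expand the product defining $\hat Q$ and use (4.4). Since $N\ge n^{(1+\delta)m}/(2d)$,
$$\mathsf E_0|\hat Q-Q(S)|\le C\sqrt K\Big[\big(1+L^{Cm}n^{-\delta m/2}\big)^d-1\Big]\|Q\|=o(1)\|Q\|.$$
Finally, Lemma 1(a,c) and (4.1) give $\mathsf E_0|Q(S)-Q(R_0)|\le CK^{3/2}n^{-1/2}\|Q\|$. □

### 4.3. Construction of calibrated tests

Throughout this sub-section $K\le3d\kappa$, and hence $K=o(L)$.

**Reduction to two vectors.** Split the rows into three parts, the first two of size $\lceil n/\log n\rceil$. Let $X_-$ consist of the columns $3,\dots,p$.

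The regression of variable $i\in\{1,2\}$ on these columns has a $2d$-sparse coefficient $\beta_i$ and residual variance $\sigma_i^2$. The two residuals have correlation $\varrho$. Under the null, $\beta_1$ is $d$-sparse. Let $\hat\beta_i$ be the least squares estimator over $2d$-sparse vectors, computed from the first part. By Appendix C, with probability at least $1-p^{-4d}$,
$$|X_-(\hat\beta_i-\beta_i)|^2\le L\sigma_i^2,\qquad i=1,2.\tag{4.5}$$

On the third part, project the two vectors $x_i-X_-\hat\beta_i$ onto a hyperplane orthogonal to $X_-\hat\beta_1$. This gives $y_1,y_2\in\mathbb R^\nu$ with $\nu\sim n$.

Very large correlations are weakened as follows. On the second part compute the residual correlation $\hat r$ and the residual standard deviation $\hat\sigma_2$. Then $\sqrt n(\hat r-\varrho)=O_P(\sqrt{\log n})$ and $\hat\sigma_2/\sigma_2\to1$ in probability. If $\sqrt n|\hat r|>L$, add independent $\mathcal N(0,\hat\sigma_2^2n\hat r^2L^{-2}I)$ noise to $y_2$.

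From now on, condition on the first two parts and on $X_-$. Then $y_1,y_2$ are positive multiples of jointly Gaussian vectors $g_i\sim\mathcal N(\mu_i,I)$ with cross-covariance $\varrho'I$. They have the following properties.

- Under the null, $\varrho'=0$ and $\mu_1\in\mathcal V$. Here $\mathcal V$ is the known set of linear combinations of at most $d$ of the projected columns $z_3,\dots,z_p$.
- On the event (4.5), $|\mu_i|^2\le L$.
- With probability tending to one uniformly over $\mathcal G$, we have $\sqrt n|\varrho'|\le2L$, and either $\varrho'=\varrho$ or $\sqrt n|\varrho|\ge\sqrt n|\varrho'|\ge L/2$.

Put $u=\sqrt\nu\,y_1/|y_1|$, $v=y_2/|y_2|$ and $U=\langle u,v\rangle$. By the central limit theorem, uniformly over $\mathcal G$,
$$U-\sqrt\nu\varrho'\rightsquigarrow\mathcal N(0,1).\tag{4.6}$$

The next lemma replaces a test based on $U$ by a polynomial.

**Lemma 3.** *Let $\nu\sim n$. Let $\psi^\circ=\psi_n^\circ:\mathbb R\to[0,1]$ be $\sqrt L$-Lipschitz with*
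$$K\max_{l\le K}\Big|\int(\psi^\circ-\alpha)\eta_l\Big|\to0.$$
*Then there is a polynomial $q$ of degree at most $D$ with $\sup_{[-B,B]}|q-(\psi^\circ-\alpha)|\to0$ that is orthogonal in $L^2(f_\nu)$ to all polynomials of degree at most $K$. Moreover, for large $n$,*
$$|q(x)|\le2\max\{1,2|x|/B\}^D,\qquad\int_{|x|>B}q^2f_\nu\le e^{-B^2/4},\qquad\int q^2f_\nu\le2.\tag{4.7}$$

*Proof.* Each $g\in\{\psi^\circ-\alpha,\eta_0,\dots,\eta_K\}$ is bounded by 1 and $\sqrt L$-Lipschitz. Jackson's theorem gives a polynomial $\tilde g$ of degree at most $D$ within $CL^{-5/2}$ of $g$ on $[-B,B]$. Outside this interval, Chebyshev's bound gives
$$|\tilde g(x)|\le2(2|x|/B)^D\le2e^{2x^2/L}.$$
Using (2.1) and Lemma 1(a,d), we obtain
$$\int\tilde g\,(\eta_l/\varphi)f_\nu=\int g\eta_l+O(L^{-2}),\qquad l\le K.$$

Take $q=\widetilde{(\psi^\circ-\alpha)}-\sum_{k\le K}c_k\tilde\eta_k$. The orthogonality conditions form a linear system in the $c_k$. Its matrix is the identity up to entries $O(L^{-2})$, and its right side has entries $o(1/K)$. It therefore has a solution with $\sum|c_k|\to0$. Chebyshev's bound and (2.1) give (4.7). □

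For $K<k\le D$, let $\mathcal P_k$ be the space of polynomials $G(w,y)$ on $\mathbb R^\nu\times\mathbb R^\nu$ that are homogeneous of degree $k$ in each argument and satisfy
$$\Delta_yG=0,\qquad G(w,y+tw)=G(w,y)\quad\text{for all }t.$$
Let $\mathcal P_k^0$ be the subspace of those vanishing whenever $y\in\mathcal V$. Its elements will have mean zero under every null law. The next lemma shows that it fills almost all of $\mathcal P_k$.

**Lemma 4.** *Suppose $p\le n^{(1-\delta)(m+1)}$ and $dm\le(1-\delta)(K+1)$ for an integer $m$. Then the codimension $r_k$ of $\mathcal P_k^0$ in $\mathcal P_k$ satisfies*
$$r_k/\dim\mathcal P_k\le L^{Ck}n^{-\delta^2k}.$$

*Proof.* Choose indices $a_1,b_1,\dots,a_k,b_k$, one from each of $2k$ disjoint blocks of coordinates. The polynomials $\prod_i(w_{a_i}y_{b_i}-w_{b_i}y_{a_i})$ lie in $\mathcal P_k$ and are linearly independent. Hence $\dim\mathcal P_k\ge\lfloor\nu/2k\rfloor^{2k}$.

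For $y\in\mathcal V$, the symmetric tensor $y^k$ is a combination of symmetric products $z_{j_1}^{k_1}\cdots z_{j_l}^{k_l}$ with $l\le d$, $k_i\ge1$ and $\sum k_i=k$. There are at most $2^k$ such lists of exponents.

The span of $\{z_j^a:j\ge3\}$ has dimension at most $\min(p,n^a)$. For $a>m$ this is at most $n^{(1-\delta)a}$. The exponents exceeding $m$ sum to at least $k-dm\ge\delta k$. So the tensors $y^k$, $y\in\mathcal V$, span at most $2^kn^{k-\delta^2k}$ dimensions. Each dimension imposes at most $n^k$ linear conditions on $G$. □

Polynomials are unbounded, whereas a test must lie in $[0,1]$. The following lemma controls a polynomial by a cut-off that uses only a noisy copy of its argument. Below, $g,\xi,\xi'$ are independent standard Gaussian vectors.

**Lemma 5.** *Let $F$ be a Hilbert-valued polynomial of degree at most $j$ on $\mathbb R^\nu$. Put $F^\circ=e^{-s^2\Delta}F$ and $A(w)=(\mathsf E|F^\circ(w+s\xi')|^2)^{1/2}$. Then for all $u,w,w'$ and $t>0$:*

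*(a) $A(w')\le e^{\sqrt j|w-w'|/s}A(w)$;*

*(b) $|F(u)|\;\mathbb P\{A(u+s\xi)\le t\}^{1/2}\le e^{3j/2}t$;*

*(c) $\mathsf EA(g+s\xi)^2\le(1+2s^2)^j\,\mathsf E|F(g)|^2$.*

*Proof.* Assume $F\neq0$. In Gaussian $L^2$, a unit directional derivative has norm at most $\sqrt j$ on polynomials of degree at most $j$. This gives (a).

By construction,
$$F(u)=\mathsf EF^\circ(u+s\xi+s\xi').\tag{4.8}$$
By (a), the function $\xi\mapsto\log A(u+s\xi)$ is $\sqrt j$-Lipschitz. Write its mean as $\log t+x$. Gaussian concentration gives
$$|F(u)|\le\mathsf EA(u+s\xi)\le te^{x+j/2},\qquad \mathbb P\{A(u+s\xi)\le t\}\le e^{-x_+^2/(2j)}.$$
Since $x-x_+^2/(4j)\le j$, part (b) follows.

By (4.8), $F$ is the image of $F^\circ(\sqrt{1+2s^2}\,\cdot)$ under the Ornstein–Uhlenbeck operator with correlation $(1+2s^2)^{-1/2}$. Its eigenvalues in degrees up to $j$ are at least $(1+2s^2)^{-j/2}$. This gives (c). □

**Lemma 6.** *Let $\psi^\circ$ be as in Lemma 3. Suppose that for each $n$ either*

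*(i) $\varepsilon\ge n^{-(1-\delta)(K+1)/2}$, or*

*(ii) the conditions of Lemma 4 hold.*

*Then for large $n$ there are an $\varepsilon$-calibrated test $\psi$ and a randomized statistic $R$ such that, uniformly over $\mathcal G$,*
$$\mathsf E_\Theta\psi=\mathsf E_\Theta\psi^\circ(R)+o(1),\qquad R=(1+o_P(1))U+o_P(1).$$
*In case (ii) the test has level exactly $\alpha$ throughout $\mathcal G_0$.*

*Proof.* Apply Lemma 3 in dimension $\nu'=\nu$ in case (i), and $\nu'=\nu-1$ in case (ii). Let $H_k$ be the dimension of the spherical harmonics of degree $k$ in $\mathbb R^{\nu'}$, and let $Z_k(\langle a,b\rangle)$ be their reproducing kernel. Then
$$q(\sqrt{\nu'}\,t)=\sum_{K<k\le D}\lambda_kZ_k(t),\qquad\sum_k\lambda_k^2H_k\le2.\tag{4.9}$$

**Case (i).** Take $R=U$ and $\psi=\alpha+(1-o(1))q(U)\mathbf 1\{|U|\le B\}$. The deterministic factor is chosen so that $\psi\in[0,1]$.

Under the null and (4.5), the directions of $y_1,y_2$ are independent. Their densities $\rho_i$ with respect to the uniform law satisfy $\|\rho_i\|_2^2\le e^{|\mu_i|^2}\le e^L$. Let $\rho_{ik}$ be the component of $\rho_i$ of degree $k$. Applying (B.1) to $\|\rho_{ik}\|_2^2=\int\rho_i\rho_{ik}$ gives $\|\rho_{ik}\|_2\le CL^{k/2}$.

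Multilinear monomials are harmonic, so $H_k\ge\binom\nu k\ge(\nu/D)^k$. By (4.7) and (4.9), the level error is at most
$$C\sum_{k>K}(DL^2/\nu)^{k/2}+e^{L-B^2/8}+p^{-4d}.$$
Each term is $o(\varepsilon)$, since $\varepsilon\ge n^{-(1-\delta)(K+1)/2}\ge p^{-3d}$.

**Case (ii).** *Step 1: a small correction of the kernel.* Equip $\mathcal P_k$ with the $L^2$ inner product of a uniform orthonormal pair $(w,y)$. Choose an orthonormal basis $(G_{ki})_i$ whose elements with $i>r_k$ span $\mathcal P_k^0$. Put $c_k=\dim\mathcal P_k/H_k$. For unit vectors $w,a,b$ with $a,b\perp w$,
$$\sum_iG_{ki}(w,a)G_{ki}(w,b)=c_kZ_k(\langle a,b\rangle).\tag{4.10}$$
Indeed, the left side is rotation invariant, and it is a spherical harmonic of degree $k$ on $w^\perp$ in each of $a,b$. The constant follows by setting $a=b$ and averaging.

Define the polynomial
$$\Gamma_k(w,a,b)=\lambda_kc_k^{-1}\sum_{i\le r_k}G_{ki}(w,a)G_{ki}(w,b).$$
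For unit $w$ it is $\lambda_k$ times the kernel of an operator $T_w$ on the harmonics of $w^\perp$. By (4.10), $0\preceq T_w\preceq I$, so $\operatorname{tr}T_w^2\le\operatorname{tr}T_w$. Also $\mathsf E\operatorname{tr}T_w=r_k/c_k$ for uniform $w$. Hence, for uniform $w$ and independent uniform unit vectors $a,b\perp w$,
$$\mathsf E\,\Gamma_k(w,a,b)^2\le\lambda_k^2r_k/c_k\le2r_k/\dim\mathcal P_k.\tag{4.11}$$

*Step 2: the test.* Let $W=u+s\xi$ and $\hat W=W/|W|$. Let $\bar u,\bar v$ be the projections of $u,v$ on $W^\perp$, with directions $\tilde u,\tilde v$. Put $R=\sqrt{\nu-1}\,\langle\tilde u,\tilde v\rangle$.

Apply Lemma 5 with $j=3k$ to the following polynomial in $u$, which takes values in $L^2(\xi)$:
$$F_k(u,v)=\big[\xi\mapsto\nu^{-3k/2}\,\Gamma_k(u+s\xi,u,v)\big].$$
Call the resulting function $A_k(\cdot,v)$. Let $\mathcal E$ be the event that
$$|W|\ge\sqrt\nu,\qquad|\bar u|\ge\sqrt\nu/2,\qquad|\langle W,v\rangle|\le B/16,\qquad A_k(W,v)\le s^{-k}\ \ (K<k\le D).$$
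Define
$$\Psi(u,v)=\mathsf E_\xi\Big[\mathbf 1_{\mathcal E}\Big(q(R)-\sum_k\Gamma_k(\hat W,\tilde u,\tilde v)\Big)\Big].$$

*Step 3: the null mean of $\Psi$ is zero.* Condition on $W$ and $v$. By (4.9) and (4.10), the integrand is a linear combination of terms $\mathbf 1_{\mathcal E}|\bar u|^{-k}G(W,u)$ with $G\in\mathcal P_k^0$.

Under the null, $u$ is independent of $v$. Conditioning on $W$ multiplies its density by a constant times $\exp(\langle u,W\rangle/s^2)$. So its conditional law is invariant under orthogonal maps fixing $E=\operatorname{span}(\mu_1,W)$ pointwise. The factor $\mathbf 1_{\mathcal E}|\bar u|^{-k}$ is invariant too.

Average $G(W,\cdot)$ over these maps. The result is a harmonic polynomial of the form $\sum_ib_i(P_Ey)|P_{E^\perp}y|^{2i}$. Since $\mu_1\in\mathcal V$, the polynomial $G(W,\cdot)$ vanishes on $E$, so $b_0=0$. Harmonicity means
$$\Delta b_i+(2i+2)(2i+\dim E^\perp)b_{i+1}=0,$$
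so all $b_i$ vanish. Therefore $\mathsf E_\Theta\Psi=0$ for every $\Theta\in\mathcal G_0$. This step does not use (4.5).

*Step 4: $\Psi$ is bounded.* On $\mathcal E$ we have $|\bar v|\ge1/2$. The homogeneity and invariance defining $\mathcal P_k$ then give
$$|\Gamma_k(\hat W,\tilde u,\tilde v)|\le4^k\nu^{-3k/2}|\Gamma_k(W,u,v)|.$$
By Cauchy–Schwarz and Lemma 5(b), the corrections contribute at most $\sum_{k\ge1}(4e^{9/2}/s)^k=o(1)$ to $\Psi$.

Next,
$$\langle\bar u,\bar v\rangle=U-\langle u,W\rangle\langle W,v\rangle/|W|^2,\tag{4.12}$$
so $|R|\le4|U|+B/4$ on $\mathcal E$. If $|U|\le B/8$, then $|R|\le B$ on $\mathcal E$. If $|U|>B/8$, then $\mathbb P_\xi(\mathcal E)\le e^{-U^2/(8s^2)}$, while $|q(R)|\le2(12|U|/B)^D$ on $\mathcal E$. The product of these two bounds tends to zero uniformly, because $Ds^2=o(B^2)$.

Thus, uniformly in $u$, $v$ and the conditioning,
$$\Psi(u,v)=\mathsf E_\xi\big[\mathbf 1_{\mathcal E}(\psi^\circ(R)-\alpha)\big]+o(1).\tag{4.13}$$
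With a suitable deterministic factor, $\psi=\alpha+(1-o(1))\Psi$ lies in $[0,1]$. By Step 3 it has exact level.

*Step 5: $\mathcal E$ is likely throughout $\mathcal G$.* First let $g$ be standard Gaussian and $v$ an independent uniform unit vector. Given $g+s\xi$, the projections of $g$ and $v$ on its orthogonal complement are independent and isotropic. Separating lengths from directions and using (4.11), Lemma 4 and Lemma 5(c), we get
$$\mathsf EA_k(g+s\xi,v)^2\le L^{Ck}n^{-\delta^2k}.$$

Now consider the actual law of $(g_1,g_2)$, on the event where $|\mu_i|^2\le L$ and $\sqrt n|\varrho'|\le2L$. Its density with respect to the standard Gaussian law has squared $L^2$ norm at most
$$(1-\varrho'^2)^{-\nu}e^{2|\mu_1|^2+2|\mu_2|^2}\le e^{CL^2}.$$
The variable $A_k(g_1+s\xi,g_2/\sqrt\nu)$ is the norm of a Hilbert-valued polynomial of degree at most $4k$, homogeneous of degree $k$ in $g_2$. By (B.1) with exponent $L^2$, its mean under the actual law is at most $L^{Ck}n^{-\delta^2k/2}$. So, with probability tending to one, it is at most $n^{-\delta^2k/4}$ for all $k$ simultaneously.

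We have $|g_2|/\sqrt\nu\to1$ in probability and $|u-g_1|=O_P(1)$. Homogeneity and Lemma 5(a) now give $A_k(W,v)\le s^{-k}$ for all $k$, with probability tending to one.

Finally, in probability $|W|^2\sim s^2\nu$ and $\langle u,W\rangle\sim\nu$. Also $\langle W,v\rangle=U+O_P(s)=O_P(L)$. These relations give the remaining conditions in $\mathcal E$. With (4.12) they also give $R=(1+o_P(1))U+o_P(1)$. Taking expectations in (4.13) completes the proof. □

### 4.4. Proof of the local power result

Put $e_\tau(x)=e^{\tau x-\tau^2/2}$. The likelihood ratio of $\Theta_\tau$ to $\Theta_0$ is $\ell_\tau=(1-\tau^2/n)^{n/2}e^{\tau S}$.

For $|\tau|\le L$, under $\Theta_\tau$ we have $R_0=O_P(L)$ and $\gamma=1+O_P(n^{-1/2})$. Hence $e_\tau(R_0)/\ell_\tau\to1$ in probability. Also $\mathsf E_0e_\tau(R_0)\le1+o(1)$ by (2.1). Scheffé's argument gives
$$\sup_{|\tau|\le L}\mathsf E_0|\ell_\tau-e_\tau(R_0)|\to0.\tag{4.14}$$

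*Proof of Theorem 1.* Assume (a). Let $\psi^\circ$ be a weak-$*$ limit point of the functions $\mathsf E_0[\psi\mid R_0=x]$. By (4.14) and (2.1), $\pi(\tau)=\int\psi^\circ e_\tau\varphi$. By Assumption 1, Lemma 2 applies with $K=K^*$, $m=\lceil K^*/d\rceil$ and small $\delta$. Thus $\int(\psi^\circ-\alpha)h_k\varphi=0$ for $k\le K^*$, which is (b).

Assume (b). Condition (i) of Lemma 6 holds for small $\delta$ if $K^*=\lfloor\iota\rfloor$. Otherwise condition (ii) holds with $m=\lfloor\kappa\rfloor$.

For fixed $r\in(0,1)$, the function $x\mapsto\int\psi^\circ(rx+\sqrt{1-r^2}z)\varphi(z)\,dz$ is Lipschitz. It has the same mean and the same vanishing Hermite coefficients as $\psi^\circ$, and its power function is $\pi(r\tau)$. Lemma 6 and (4.6) give calibrated tests with power $\pi(r\sqrt n\varrho)+o(1)$, uniformly for bounded $\sqrt n\varrho$. Now let $r\to1$ sufficiently slowly. □

### 4.5. Proof of the detection and inference results

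*Proof of Theorem 2.* (a) Let $K=\lfloor(1-\delta)K^*\rfloor$. Take $m=\lfloor\kappa\rfloor$ if $\kappa$ has a finite limit, and $m=\lceil(1-\delta)\kappa\rceil$ otherwise. Lemma 2 applies with a smaller constant in place of $\delta$.

By (A.3), $e_\tau\varphi=c\sum_k\pm\sqrt{p_k}\,\eta_k$, where the $p_k$ are Poisson probabilities with mean $\tau^2/2$. Let $Q\varphi$ be the part of this sum with $k\le K$, so that $\|Q\|\le C$. For $k>K$ we have $\tau^2/2\le(1-\delta)k$, and hence $p_k\le e^{-ck}$. By Lemma 1(a),
$$\int|e_\tau-Q|\varphi\le C\sum_{k>K}\sqrt{kp_k}\to0.$$
Together with (4.14), (2.1) and Lemma 2, this gives $\mathsf E_\tau\psi\to\alpha$ uniformly.

(b) Let $K=\lceil(1+\delta)K^*\rceil$. If $K^*=\lfloor\iota\rfloor$, condition (i) of Lemma 6 holds with a smaller constant in place of $\delta$. Otherwise condition (ii) does, with $m=\lfloor\kappa\rfloor$ if $\kappa$ has a finite limit and $m=\lfloor(1+\delta/2)\kappa\rfloor$ if not. Take
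$$\psi^\circ(x)=\alpha+(1-\alpha)\min\{1,(|x|-b)_+\},\qquad b=(1+3\delta/4)\sqrt{2K^*}.$$
The ratio $b^2/(2K)$ tends to a limit above 1. By Lemma 1(d), $|\int(\psi^\circ-\alpha)\eta_l|\le Ce^{-cK}$ for $l\le K$, so Lemma 6 applies.

Suppose $\sqrt n|\varrho|\ge(1+\delta)\sqrt{2K^*}$. With probability tending to one the same bound holds for $\varrho'$. By (4.6), $\mathbb P\{|R|\ge b+1\}\to1$ uniformly, and so the power tends to one. □

*Proof of Corollary 1.* If (a) failed, the tests would be calibrated along a subsequence with a constant $\iota$ slightly above 1, respectively 2. Then $K^*=1$, respectively $K^*=2$, which contradicts Theorem 1.

For (b), apply Theorem 2(a) to the test that rejects when the interval omits 0. Under $\Theta_\tau$, the interval contains each of the points $0$ and $-\tau/\sqrt n$ with probability $1-\alpha+o(1)$. □

## 5. Discussion

Adaptive penalties may improve constants and logarithmic factors in the normal approximation of $\hat T$. By Corollary 1 they cannot improve the exponent $1/2$ uniformly over $\mathcal G_0$. Any statistic that does so loses all first-order local power.

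The integer part in $K^*$ has the same source in both halves of the proof. The $p$ columns can span the symmetric tensors of order $m$ over $\mathbb R^n$ only when $p$ is at least about $n^m$. Each of the $d$ unknown neighbours can therefore imitate $\lfloor\log p/\log n\rfloor$ powers of the sample correlation, and no more.

We have not treated integer limits of $\kappa$ or $\iota$, nor $d\log p$ of polynomial order in $n$. For confidence intervals we prove only the lower bound. The constructed tests are randomized and expensive to compute, and serve to show that the bounds are attained. In line with Perlman and Wu 1999, the results argue against insisting on exact calibration.

## Appendix A. Hermite functions and polynomial inequalities

The following facts are classical (Olver et al. 2010, Chapter 18). For $t>0$,
$$|\eta_k|\le1,\qquad \sqrt2\,x\eta_k=\sqrt k\,\eta_{k-1}+\sqrt{k+1}\,\eta_{k+1},\qquad\eta_k'+x\eta_k=\sqrt{2k}\,\eta_{k-1},\tag{A.1}$$
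$$\sum_ke^{-2tk}\eta_k(x)^2=\big(\pi(1-e^{-4t})\big)^{-1/2}e^{-x^2\tanh t},\tag{A.2}$$
$$\pi^{-1/4}e^{-(x-\tau)^2/2}=e^{-\tau^2/4}\sum_k\frac{(\tau/\sqrt2)^k}{\sqrt{k!}}\,\eta_k(x).\tag{A.3}$$

Let $P$ have degree at most $M$ and satisfy $|P|\le1$ on $[-1,1]$. Then $|P'|\le M^2$ on $[-1,1]$ (Markov) and $|P(x)|\le(2|x|)^M$ outside it (Chebyshev). Every 1-Lipschitz function on $[-1,1]$ is uniformly within $C/M$ of a polynomial of degree at most $M$ (Jackson). See DeVore and Lorentz 1993.

## Appendix B. Gaussian inequalities

Let $g$ be standard Gaussian. For unit vectors $a,b$ we have $\mathsf Eh_k(\langle a,g\rangle)h_k(\langle b,g\rangle)=\langle a,b\rangle^k$. A $\sigma$-Lipschitz function $f$ satisfies $\mathsf Ee^{t(f(g)-\mathsf Ef(g))}\le e^{t^2\sigma^2/2}$ for all real $t$ (Boucheron, Lugosi, and Massart 2013).

A Gaussian polynomial $F$ of degree at most $j$ satisfies $\|F\|_r\le(r-1)^{j/2}\|F\|_2$ for $r\ge2$ (O'Donnell 2014). Minkowski's inequality extends this to Hilbert-valued polynomials. Separating the radius extends it to homogeneous polynomials on the sphere.

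In either setting, let $\rho$ be a probability density. Hölder's inequality and the interpolation bound $\|\rho\|_{r/(r-1)}\le\|\rho\|_2^{2/r}$ give
$$\int\rho\,|F|\le\|\rho\|_2^{2/r}\,r^{j/2}\,\|F\|_2.\tag{B.1}$$
This is the usual argument for level-$k$ inequalities.

## Appendix C. Probability of the event (4.5)

Let $X_-^0$ be the first part of $X_-$, with $n_0$ rows, and let $e$ be the corresponding regression noise. Let $P_J$ be the projection on the span of the columns of $X_-^0$ indexed by $J$. The least squares inequality gives
$$|X_-^0(\hat\beta_i-\beta_i)|\le2\max_{|J|\le4d}|P_Je|.$$
By chi-square tails and a union bound, the right side is at most $C\sigma_i\sqrt{d\log p}$ except with probability $p^{-5d}$.

Let $\Sigma_-$ be the covariance of a row of $X_-$. The singular values of a standard Gaussian $n_0\times k$ matrix lie within $\sqrt k+t$ of $\sqrt{n_0}$ except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001). Apply this to each whitened set of $4d$ columns of $X_-^0$ and of $X_-$. Except with probability $Cp^{4d}e^{-cn_0}$, all $4d$-sparse $b$ satisfy
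$$|X_-b|^2\le2n\,b^T\Sigma_-b\le4(n/n_0)|X_-^0b|^2.$$
Hence $|X_-(\hat\beta_i-\beta_i)|^2\le C\sigma_i^2d\log p\log n\le L\sigma_i^2$ for large $n$.
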